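# Curvature of Wilcoxon statistics and the asymmetry of their confidence intervals

Claude

*Autonomous unpublished manuscript*

**Abstract** The confidence interval for a regression coefficient obtained by inverting the Wilcoxon statistic has two arms of unequal length about the $R$-estimator. We ask whether this asymmetry shows on which side the true coefficient lies. We take a fixed number of bounded regressors with a nondegenerate limiting distribution, and any square integrable error density $f$. It is proved that the direction of the asymmetry is asymptotically independent of the estimation error if and only if $\|f(\cdot+s)-f\|_2=o(|s|^{3/4})$. Suppose there is one regressor and this modulus behaves like a smaller positive power of $|s|$, as it does for exponential or uniform errors. Then the true value lies on the side of the shorter arm with probability tending to one, so that arm alone has the nominal asymptotic coverage. We also prove that second-order linearity of the Wilcoxon process holds if and only if the modulus is $o(|s|^{1/2})$. These results follow from an expansion, valid for every square integrable $f$, whose nonlinear part is a deterministic drift plus a Brownian field of order $n^{-1/4}$.

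**Keywords** Rank statistics · Asymptotic linearity · Confidence intervals · Nonregular densities · U-processes

## 1 Introduction

Let the observations follow the model
$$Y_i=\beta_0+\beta^\top x_i+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
with known $x_i\in\mathbb R^p$ and independent errors having a common distribution function $F$ and density $f$. Let $\hat\beta$ be the $R$-estimator with Wilcoxon scores. Inverting the Wilcoxon statistic gives a confidence interval $[b^-,b^+]$ for a coefficient $\beta_l$. Unlike the Wald interval, it is not centred at $\hat\beta_l$. Does the user learn anything by noting which of its two arms is the longer?

The theory of asymptotic linearity does not answer this. The first-order theory is due to Jurečková (1971). Jurečková (1973) and Antille (1976) found the second-order term for Wilcoxon scores; see also Antille (1972, 1975). Other scores were treated by Hušková (1980), Puri and Wu (1985) and Kersting (1987). Our starting point is Omelka (2007), who proved the second-order expansion for a vector parameter, proposed the interval studied here, and showed that its length is asymptotically normal. He assumed that $f$ is bounded, uniformly continuous and satisfies Antille's condition (F.2) below. Omelka (2008) compared the interval with the Wald interval. The second-order term is again linear in the parameter, so it changes both arms equally. The asymmetry comes entirely from the remainder.

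We describe this remainder for every $f\in L_2$, with $p$ fixed and a bounded, convergent design. The design assumptions are stronger than Omelka's, while the assumption on $f$ only says that the first-order slope $\int f^2$ is finite. Two thresholds appear for the modulus $\|f(\cdot+s)-f\|_2$.

* **Exponent 3/4.** The direction of the asymmetry is asymptotically independent of $\sqrt n(\hat\beta-\beta)$ exactly when the modulus is $o(|s|^{3/4})$. For $p=1$ and a modulus of power type with a smaller exponent, the longer arm points away from the true value with probability tending to one. This includes the two-sample problem with exponential or uniform errors.
* **Exponent 1/2.** Antille's condition says that the modulus is $o(|s|^{1/2})$. It is sufficient on its own for second-order linearity, and it is necessary even if arbitrary random slopes are allowed. For $p=1$ and a modulus of power type with a smaller exponent, or uniform errors, the intervals that miss are asymptotically exactly the longest ones.

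Between the two thresholds the second-order theory is fully valid, and yet the interval carries information about its own error.

The nearest result we know is that of Paul and Kuchibhotla (2024). They show that the distribution-free interval for a median has a random limiting width when the density at the median is zero or infinite. That is a first-order effect, whereas here the estimator and the interval always have their usual first-order behaviour. For recent bounds on the first-order Bahadur remainder in rank regression, see Tu et al. (2026).

Several ideas are borrowed. Recognizable subsets for confidence intervals go back to Buehler (1959), and the use of the length to estimate $\int f^2$ to Lehmann (1963). Our drift is analogous to the bias of kernel estimators of $\int f^2$ (Giné and Nickl 2008). The fact that differences of residuals are most concentrated at the true parameter also underlies minimum error entropy regression (Fan et al. 2014).

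Section 2 contains the assumptions and the theorems. The projection of the process is treated in Section 3. Section 4 treats the degenerate part and proves the expansion. In Section 5 we derive the remaining theorems and return to two numerical findings of Omelka (2007).

## 2 Notations, assumptions, theorems

### 2.1 Notations

Put $h=n^{-1/2}$, $d_{ij}=x_i-x_j$, $V_n=n^{-1}\sum_i x_ix_i^\top$ and $\gamma=\int f^2$. Let $R_i(b)$ be the midrank of $Y_i-b^\top x_i$. For a centred design,
$$\tilde S_n(t)=\frac1n\sum_{i}x_iR_i(\beta+ht)=\frac1{2n}\sum_{i<j}d_{ij}\operatorname{sign}(e_i-e_j-h\,t^\top d_{ij}),\tag{2.1}$$
and we set $T_n(t)=\tilde S_n(t)-\tilde S_n(0)$.

The estimator $\hat\beta$ may be any measurable minimizer of $\sum_{i<j}|Y_i-Y_j-b^\top d_{ij}|$, as in Jaeckel (1972), or of the $\ell_1$-norm of $\sum_i x_iR_i(b)$. Write $\hat t=\sqrt n(\hat\beta-\beta)$.

Fix a coordinate $l$ with unit vector $\iota$, and a level $1-\alpha\in(0,1)$. Let $z=\Phi^{-1}(1-\alpha/2)$ and $q_n=zV_{n,ll}\{n(V_n^{-1})_{ll}/12\}^{1/2}$. The interval (5.5) of Omelka (2007) has endpoints $b^\pm=\hat\beta_l+hu^\pm$, where
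$$u^-=\sup\{u:\tilde S_{nl}(\hat t+u\iota)>q_n\},\qquad u^+=\inf\{u:\tilde S_{nl}(\hat t+u\iota)<-q_n\}.$$
With $a_n=q_n/(\gamma\sqrt n\,V_{n,ll})$, its *asymmetry* and *relative excess length* are
$$A_n=(b^+-\hat\beta_l)-(\hat\beta_l-b^-),\qquad L_n=\frac{\sqrt n\,(b^+-b^-)}{2a_n}-1 .$$

The roughness of $f$ is measured by
$$\psi(s)=\tfrac12\|f(\cdot+s)-f\|_2^2,\qquad \Psi(s)=\int_0^s\psi,\qquad \delta_n=n\Psi(h).$$

For a function $G$ on $\mathbb R^p$ put $\Delta_u^2G(t)=G(t+u)+G(t-u)-2G(t)$. Statements about processes are meant uniformly on every bounded set of $t$, and $\Rightarrow$ denotes weak convergence. The positive constants $c,C$ do not depend on $n$.

### 2.2 Assumptions

The $x_i$ may depend on $n$. The following three conditions are assumed in every result.

**(X.1)** $\sum_i x_i=0$ and $\sup_{n,i}|x_i|<\infty$.

**(X.2)** The empirical distribution of $x_1,\dots,x_n$ converges weakly to the law of a vector $x$, and $V=\mathbf E\,xx^\top$ is positive definite.

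**(F.1)** $\gamma<\infty$.

We write $d=x-x'$, where $x'$ is an independent copy of $x$, and $a=\lim a_n$. Three further conditions are used only when named.

**(F.2)** $\|f(\cdot+s)-f\|_2=o(|s|^{1/2})$ as $s\to0$.

**(F.3)** $\|f(\cdot+s)-f\|_2=o(|s|^{3/4})$ as $s\to0$.

**(F.4)** $\Psi(s)\sim c_0s^{1+\theta}$ as $s\downarrow0$, for some $c_0>0$ and $0<\theta\le2$.

Section 2.4 shows that (F.2) is equivalent to $\Psi(s)=o(s^2)$, which is the form used by Omelka (2007). Here are some examples.

(i) If $f$ is absolutely continuous with $f'\in L_2$, then $\psi(s)=O(s^2)$ and (F.3) holds.

(ii) Let $f$ have finitely many jumps, with squared heights summing to $J>0$, and be absolutely continuous between them with $f'\in L_2$. Then $\psi(s)\sim J|s|/2$, so $\theta=1$ and $c_0=J/4$.

(iii) The gamma density with shape $k>1/2$ has $|\hat f(\xi)|^2=(1+\xi^2)^{-k}$. By (2.5) below, (F.4) holds with $\theta=2k-1$ when $k<3/2$. Condition (F.2) holds exactly for $k>1$, and (F.3) exactly for $k>5/4$.

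### 2.3 Theorems

Let $f_h(y)=\{F(y+h)-F(y-h)\}/(2h)$, and define
$$D_n(t)=\frac1n\sum_{i<j}d_{ij}\Psi(h\,t^\top d_{ij}),\qquad W_n=h\sum_{i}(x_ix_i^\top+V_n)\{f_h(e_i)-\mathbf Ef_h(e_i)\}.$$
Let $W_n^0$ be $W_n$ with $f$ in place of $f_h$.

Let $Z\sim\mathcal N_p(0,V^{-1}/(12\gamma^2))$. Independently of $Z$, let $B$ be a continuous centred Gaussian field with
$$\mathbf E\,B(t)B(s)^\top=\frac\gamma4\,\mathbf E\Big[dd^\top\big(|t^\top d|+|s^\top d|-|(t-s)^\top d|\big)\Big].\tag{2.2}$$
This is a vector-valued Brownian field of Lévy–Chentsov type. Finally, let $N\sim\mathcal N(0,\gamma a\,\mathbf E|d_l|^3)$ be independent of $Z$.

**Theorem 2.1** *There are processes $B_n$ such that $(\hat t,B_n)\Rightarrow(Z,B)$ and*
$$T_n(t)=-(\gamma\sqrt n\,V_n+W_n)\,t+D_n(t)+n^{-1/4}B_n(t)+o_p(\delta_n+n^{-1/4}).\tag{2.3}$$
*Moreover, $D_n(t)=O(\delta_n)$.*

**Theorem 2.2** *The following are equivalent:*

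*(i) condition (F.2);*

*(ii) $T_n(t)=-(\gamma\sqrt n\,V_n+W_n^0)\,t+o_p(1)$;*

*(iii) there are random matrices $M_n$ such that $T_n(t)=-M_nt+o_p(1)$ for each fixed $t$;*

*(iv) $P(L_n>0)\to1/2$.*

**Theorem 2.3** *The following are equivalent:*

*(i) condition (F.3);*

*(ii) $(\hat t,\ \gamma V_{ll}\,n^{5/4}A_n)\Rightarrow(Z,N)$;*

*(iii) $P(A_n>0,\ \hat t\in O)-P(A_n>0)\,P(\hat t\in O)\to0$ for every ball $O\subset\mathbb R^p$.*

Under (F.4) the dependence can be computed. Put
$$D(t)=\tfrac12\mathbf E\big[d\,(t^\top d)\,|t^\top d|^{\theta}\big],\qquad \Lambda=\Delta^2_{a\iota}D_l,\qquad H(t)=\frac{D_l(t+a\iota)-D_l(t-a\iota)}{2a}.$$
When $f\in L_3$, let $(Z,W)$ be the centred normal limit of $(\hat t,W^0_{n,ll})$. Then $\operatorname{var}W=\sigma^2(\mathbf Ex_l^4+3V_{ll}^2)$, where $\sigma^2=\int f^3-\gamma^2$ and $x_l$ is the $l$th coordinate of $x$.

**Theorem 2.4** *Assume (F.4). Jointly with $\hat t\Rightarrow Z$,*
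$$\gamma V_{ll}\,n^{(1+\theta)/2}A_n\Rightarrow\begin{cases}c_0\Lambda(Z),&\theta<3/2,\\ c_0\Lambda(Z)+N,&\theta=3/2,\end{cases}$$
$$\gamma V_{ll}\,n^{\theta/2}L_n\Rightarrow\begin{cases}c_0H(Z),&\theta<1,\\ c_0H(Z)-W,&\theta=1.\end{cases}$$
*For $\theta=1$ the density automatically belongs to $L_3$.*

**Corollary 2.1** *Assume (F.4) with $\theta<3/2$.*

*(i) Suppose that $p=1$, or that $\theta\ge1$ and the $l$th coordinate of $x$ is independent of the others. Then*
$$P\{A_n(\hat\beta_l-\beta_l)>0\}\to1 .$$
*Consequently the shorter of $[b^-,\hat\beta_l]$ and $[\hat\beta_l,b^+]$ contains $\beta_l$ with probability tending to $1-\alpha$.*

*(ii) For any $p$ and any fixed $u\ne0$, the statistic $Q_n=\Delta_u^2\tilde S_n(\hat t)$ satisfies $P\{Q_n^\top(\hat\beta-\beta)>0\}\to1$.*

Part (ii) identifies from the data a half-space through $\hat\beta$ that contains $\beta$ with probability tending to one.

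**Corollary 2.2** *Assume (F.4) with $\theta\le1$.*

*(i) In the limit law of $L_n$ in Theorem 2.4, the conditional mean given $|Z_l|$ is strictly increasing in $|Z_l|$.*

*(ii) Let $p=1$, and let either $\theta<1$ or $f$ be uniform on an interval. Then there are constants $\ell_n$, depending on $F$ and the design, such that the events $\{\beta\notin[b^-,b^+]\}$ and $\{b^+-b^->\ell_n\}$ differ by an event of probability $o(1)$.*

All these statements concern a fixed $F$. Under (F.3) the shorter arm has limiting coverage only $(1-\alpha)/2$, by Theorem 2.3. We make no optimality claim, since singular densities admit estimators faster than $\sqrt n$ (Ibragimov and Has'minskii 1981).

### 2.4 Preliminaries

By (2.1), $T_n(t)=-n^{-1}\sum_{i<j}d_{ij}k_{ij}(t)$, where
$$k_{ij}(t)=\tfrac12\{\operatorname{sign}(e_i-e_j)-\operatorname{sign}(e_i-e_j-h\,t^\top d_{ij})\}.$$
For a function $g$ of $(e_i,e_j)$ write $\bar g=g-\mathbf E(g|e_i)-\mathbf E(g|e_j)+\mathbf Eg$. The density of $e_1-e_2$ is $\gamma-\psi$, and $\sum_jd_{ij}d_{ij}^\top=n(x_ix_i^\top+V_n)$. Hoeffding's decomposition therefore gives the identity
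$$T_n(t)=-(\gamma\sqrt n\,V_n+W_n)\,t+D_n(t)+P_n(t)+n^{-1/4}B_n(t).\tag{2.4}$$
Here
$$B_n(t)=-n^{-3/4}\sum_{i<j}d_{ij}\bar k_{ij}(t),\qquad P_n(t)=-\sum_i\{\zeta_i(t)-\mathbf E\zeta_i(t)\},$$
$$\zeta_i(t)=\frac1n\sum_jd_{ij}\,r(e_i,t^\top d_{ij}),\qquad r(y,s)=F(y)-F(y-hs)-hs\,f_h(y).$$

Let $\hat f(\xi)=\int e^{\mathrm i\xi y}f(y)\,dy$, and let $m(d\xi)=\pi^{-1}|\hat f(\xi)|^2d\xi$ on $(0,\infty)$. This measure has mass $\gamma$. Inside integrals we always write $w=h\xi$. By Plancherel's theorem,
$$\psi(s)=\int(1-\cos s\xi)\,dm,\qquad n\Psi(hs)=\frac1h\int\Big(s-\frac{\sin sw}{w}\Big)dm.\tag{2.5}$$
Hence, for $s>0$, $\Psi(s)/s\asymp\int\min(s^2\xi^2,1)\,dm\ge\psi(s)/2$. Since $\Psi$ is monotone, this shows that
$$\text{(F.2)}\iff\Psi(s)=o(s^2)\iff\delta_n\to0,\qquad \text{(F.3)}\iff n^{1/4}\delta_n\to0 .$$
It also gives
$$\delta_n\asymp\frac1h\int\min(w^2,1)\,dm=o(\sqrt n),\qquad \psi(hs)\le C(1+s^2)\,h\delta_n.\tag{2.6}$$
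In particular, the functions $D_n/\delta_n$ vanish at $0$ and are uniformly Lipschitz on bounded sets.

For very rough densities most of $D_n$ is linear, and we need a finer measure of the rest. Put
$$\kappa_n=\frac1h\int\min(w^2,w^{-1/2})\,dm\le C\delta_n,\qquad \tau_n=\frac1h\,m\{w>1\}=o(\sqrt n),$$
and $\rho_n(s)=n\Psi(hs)-\tau_ns$. Then
$$D_n(t)=\tau_nV_nt+D_n^*(t),\qquad D_n^*(t)=n^{-2}\sum_{i<j}d_{ij}\,\rho_n(t^\top d_{ij}).$$
In (2.5) use $1-\cos y\le y^2/2$ for $w\le1$, and $|\sin y-\sin y'|\le(2|y-y'|)^{1/2}$ for $w>1$. This yields, for all real $s,s'$,
$$|\rho_n(s)-\rho_n(s')|\le C\kappa_n(1+|s|+|s'|)^3\,|s-s'|^{1/2}.\tag{2.7}$$

## 3 The projection of the process

**Lemma 3.1** *$P_n(t)=o_p(n^{-1/8}\kappa_n^{1/2})$, and hence $P_n(t)=o_p(\kappa_n+n^{-1/4})$.*

*Proof* Let $s,s'$ lie in a bounded set, and put $\varepsilon=|s-s'|$ and $g=r(\cdot,s)-r(\cdot,s')$. The function $g$ is continuous and integrable, and
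$$\hat g(\xi)=h\hat f(\xi)\int_{s'}^s\Big(e^{\mathrm iuw}-\frac{\sin w}w\Big)du .$$
The last integral is at most $C\varepsilon w$ in modulus for $0<w\le1$, and at most $C\min(\varepsilon,1/w)$ for $w>1$. So for $\xi>0$,
$$|\hat g(\xi)|\le Ch\,\varepsilon^{1/8}\min(w,w^{-7/8})\,|\hat f(\xi)|.$$
Plancherel's theorem gives $\|g\|_2^2\le Ch^3\kappa_n\varepsilon^{1/4}$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\|g\|_\infty\le Ch\,\varepsilon^{1/8}(h\kappa_n)^{1/2}\Big(\int_0^\infty\min(1,w^{-5/4})\,d\xi\Big)^{1/2}\le Ch\,\kappa_n^{1/2}\varepsilon^{1/8}.$$
Splitting according to whether $f\le h^{-1/4}$, we get
$$\mathbf Eg(e_1)^2\le h^{-1/4}\|g\|_2^2+\|g\|_\infty\|g\|_2\,\big\|f\,\mathbb I\{f>h^{-1/4}\}\big\|_2=o(h^{5/2})\,\kappa_n\varepsilon^{1/4},$$
uniformly in $s,s'$.

The $\zeta_i$ are independent, and their increments are averages of bounded multiples of such functions $g$. For $\nu\ge3$, Rosenthal's inequality therefore yields
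$$\|P_n(t)-P_n(t')\|_{L_\nu(P)}\le\big\{o(n^{-1/8})+Cn^{1/\nu}h\big\}\kappa_n^{1/2}|t-t'|^{1/8}=o(n^{-1/8}\kappa_n^{1/2})\,|t-t'|^{1/8}.$$
The process $P_n$ is continuous and $P_n(0)=0$. Kolmogorov's chaining bound with $\nu>8p$ completes the proof. $\square$

**Lemma 3.2** *Let $\bar\delta_n=\max_{k\le n}\delta_k$.*

*(i) $W_n=O_p\big((1+\bar\delta_n)^{1/2}\big)=o_p(\sqrt n)$.*

*(ii) If $\delta_n$ is bounded, then $f\in L_4$ and $W_n=W_n^0+o_p(1)$.*

*(iii) Under (F.3), $W_n=W_n^0+o_p(n^{-1/4})$.*

*Proof* By (2.6), $m(2^j,\infty)\le C2^{-j}\delta_{4^j}$. For $1\le2^j\le\sqrt n$, Hölder's inequality gives
$$\int_{2^j}^{2^{j+1}}|\hat f|^{4/3}d\xi\le C\bar\delta_n^{2/3}2^{-j/3},\qquad \int_{w>1}|\hat f/w|^{4/3}d\xi\le C\delta_n^{2/3}h^{1/3}.$$
Since $|\hat f_h|\le|\hat f|\min(1,1/w)$, the Hausdorff–Young inequality yields $\|f_h\|_4^2\le C(1+\bar\delta_n)$. As $\mathbf Ef_h(e_1)^2\le\|f_h\|_4^2\|f\|_2$, (i) follows.

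If $\delta_n$ is bounded, Fatou's lemma gives $f\in L_4$. Then $\mathbf E(f_h-f)^2(e_1)\le\|f_h-f\|_4^2\|f\|_2\to0$, which proves (ii).

Under (F.3), the bounds $\int_{2^j}^{2^{j+1}}|\hat f|\le C\delta_{4^j}^{1/2}$ are summable, so $f$ is essentially bounded. Hence $\mathbf E(f_h-f)^2(e_1)\le C\|f_h-f\|_2^2\le Ch\delta_n=o(n^{-1/2})$. $\square$

## 4 The convergence of the degenerate part

For an interval $I$ of length $\ell$,
$$P(e_1-e_2\in I)\le\gamma\ell,\qquad P(e_1\in I)\le\ell^{1/2}\Big(\int_If^2\Big)^{1/2}.\tag{4.1}$$
The second bound is $o(\ell^{1/2})$ as $\ell\to0$, uniformly in the position of $I$.

### 4.1 A moment inequality

Let $K_{ij}=K_{ji}$ be functions of $(e_i,e_j)$ whose conditional means given $e_i$ and given $e_j$ vanish. For $\nu>2$,
$$\mathbf E\Big|\sum_{i<j}K_{ij}\Big|^\nu\le C_\nu\Big\{\Big(\sum_{i<j}\mathbf EK_{ij}^2\Big)^{\nu/2}+\sum_i\mathbf E\Big(\sum_{j\ne i}\mathbf E(K_{ij}^2|e_i)\Big)^{\nu/2}+\sum_{i<j}\mathbf E|K_{ij}|^\nu\Big\}.$$
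This is the Rosenthal-type inequality of Giné et al. (2000, Sect. 2), combined with the decoupling inequality of de la Peña (1992).

Let $g_{ij}$ be uniformly bounded functions of $e_i-e_j$, each vanishing outside an interval of length $\ell\ge n^{-2}$. By (4.1), both $\mathbf E\bar g_{ij}^2$ and $\mathbf E|\bar g_{ij}|^\nu$ are at most $C\ell$, and the conditional second moments are at most $C\ell^{1/2}$. So for $\nu\ge4$,
$$\Big\|\sum_{i<j}\bar g_{ij}\Big\|_{L_\nu(P)}\le C\big(n\ell^{1/2}+n^{3/4}\ell^{1/4}\big).\tag{4.2}$$

### 4.2 Tightness

Fix $\nu>4p$. Applying (4.2) with $\ell=Ch|t-s|$ gives
$$\|B_n(t)-B_n(s)\|_{L_\nu(P)}\le C|t-s|^{1/4}\qquad\text{for }|t-s|\ge1/n .$$
The multilinear interpolation of $B_n$ from the grid $n^{-1}\mathbb Z^p$ then satisfies the same bound for all $s,t$. It is therefore tight, by the Kolmogorov–Chentsov criterion.

It remains to bound the oscillation of $B_n$ within distance $\sqrt p/n$ of a grid point $t$. For such $s$,
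$$|k_{ij}(s)-k_{ij}(t)|\le g_{ij}:=\mathbb I\{|e_i-e_j-h\,t^\top d_{ij}|\le Cn^{-3/2}\}.$$
The oscillation is thus at most
$$Cn^{-3/4}\sum_{i<j}\big\{\bar g_{ij}+2\mathbf E(g_{ij}|e_i)+2\mathbf E(g_{ij}|e_j)\big\}.$$
By (4.2), $\sum\bar g_{ij}$ has $L_\nu$-norm $O(n^{3/8})$. By (4.1), the other terms form a sum of $n$ independent nonnegative variables, each at most $Cn^{1/4}$, with total mean $O(n^{1/2})$. Rosenthal's inequality bounds the $L_\nu$-norm of that sum by $Cn^{1/2}$.

So each oscillation has $L_\nu$-norm $O(n^{-1/4})$. The maximum over the $O(n^p)$ grid points is $O_p(n^{p/\nu-1/4})=o_p(1)$.

### 4.3 Finite-dimensional distributions

We use the martingale method of Hall (1984); see also Jammalamadaka and Janson (1986). A linear combination of coordinates of $h\sum_jx_j\{F(e_j)-\frac12\}$ and of finitely many $B_n(t)$ can be written as
$$\sum_jX_j,\qquad X_j=\lambda_j+\sum_{i<j}K_{ij},\qquad K_{ij}=n^{-3/4}\bar g_{ij}.$$
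Here $\lambda_j$ is a centred function of $e_j$ with $|\lambda_j|\le Ch$. The $g_{ij}$ are bounded and vanish for $|e_i-e_j|>Ch$. The $X_j$ are martingale differences.

Regard $K_{ij}$ as the kernel of an operator on $L_2(F)$. By (4.1) and Schur's test, uniformly in $i,j$,
$$\|K_{ij}\|_{HS}=O(n^{-1}),\qquad \|K_{ij}\|_{op}=o(n^{-1}),\qquad \mathbf E(K_{ij}^2|e_i)+\mathbf E(K_{ij}^2|e_j)\le Cn^{-7/4}.$$
For the operator norm, note that passing from $g$ to $\bar g$ composes the operator with orthogonal projections.

The sum of the conditional variances of the $X_j$, minus its mean, consists of three terms.

1. The term $\sum_i\sum_{j>i}\{\mathbf E(K_{ij}^2|e_i)-\mathbf EK_{ij}^2\}$ has variance at most $Cn(n\cdot n^{-7/4})^2\to0$.
2. The term $2\sum_i\sum_{j>i}\mathbf E(K_{ij}\lambda_j|e_i)$ has variance at most $n\{n\cdot o(n^{-1})\,h\}^2\to0$.
3. The term $2\sum_{i<i'}\sum_{j>i'}\mathbf E(K_{ij}K_{i'j}|e_i,e_{i'})$ has summands that are orthogonal for distinct pairs $(i,i')$. Each conditional expectation has $L_2$-norm at most $\|K_{ij}\|_{op}\|K_{i'j}\|_{HS}=o(n^{-2})$. The variance is therefore at most $n^2\{n\cdot o(n^{-2})\}^2\to0$.

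Conditioning on $e_j$ also gives $\sum_j\mathbf EX_j^4\le Cn(n^{-2}+n^{-3/2}+n^{-5/2})\to0$.

Finally we compute the covariances. Put $y=t^\top d_{ij}$ and $y'=s^\top d_{ij}$. The density $\gamma-\psi$ is continuous at $0$, and the projections of $k_{ij}$ have second moments $o(h)$ by (4.1). Hence
$$\mathbf E\,\bar k_{ij}(t)\bar k_{ij}(s)=\tfrac12\gamma h\,(|y|+|y'|-|y-y'|)+o(h),$$
which leads to (2.2). The $\lambda_j$ are uncorrelated with the $K_{ij}$. The martingale central limit theorem and Section 4.2 now give
$$\Big(h\sum_jx_j\{F(e_j)-\tfrac12\},\ B_n\Big)\Rightarrow(\gamma VZ,\ B).\tag{4.3}$$

*Proof of Theorem 2.1* Expansion (2.3) follows from (2.4) and Lemma 3.1, and the bound on $D_n$ from (2.6). It remains to represent $\hat t$.

Almost surely, at every $t$ at most $p(p+1)/2$ pairs of residuals are tied. Otherwise some $p+1$ tied pairs would form a forest. The corresponding differences $e_i-e_j$ have a joint density, yet would lie in a fixed subspace of dimension at most $p$.

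The subgradient condition at Jaeckel's minimizer therefore gives the first relation below, and the $\ell_1$ minimizer does at least as well. The same bound on ties gives the second relation:
$$\tilde S_n(\hat t)=O(1/n),\qquad \tilde S_{nl}(\hat t+u^\pm\iota)=\mp q_n+O(1/n).\tag{4.4}$$

Projection gives $\tilde S_n(0)=\sum_jx_j\{F(e_j)-\frac12\}+O_p(1)$. By (2.3), (2.6) and Lemma 3.2,
$$h\tilde S_n(t)=h\tilde S_n(0)-\gamma Vt+o_p(1).\tag{4.5}$$
Since $s\mapsto u^\top\tilde S_n(su)$ is nonincreasing for each $u$, (4.4) and (4.5) imply $\hat t=O_p(1)$. They then give $\hat t=(\gamma V)^{-1}h\tilde S_n(0)+o_p(1)$, and (4.3) finishes the proof. $\square$

## 5 Applications

### 5.1 Asymmetry and length of the confidence interval

By (4.4), (4.5) and monotonicity, $u^\pm\to\pm a$ in probability. Up to an event of probability $o(1)$, the interval thus covers $\beta_l$ exactly when $|\hat t_l|\le a$, and $P(|Z_l|\le a)=1-\alpha$. Put
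$$\Lambda_n=\Delta^2_{a\iota}D_{nl}=\Delta^2_{a\iota}D^*_{nl},\qquad H_n(t)=\frac{D_{nl}(t+a\iota)-D_{nl}(t-a\iota)}{2a}.$$

**Lemma 5.1** *There are variables $N_n$ with $(\hat t,N_n)\Rightarrow(Z,N)$ such that*
$$\gamma V_{ll}\,nA_n=\Lambda_n(\hat t)+n^{-1/4}N_n+o_p(\kappa_n+n^{-1/4}).\tag{5.1}$$
*Further,*
$$\gamma V_{ll}\sqrt n\,L_n=H_n(\hat t)-W_{n,ll}\{1+o_p(1)\}+o_p(1+\delta_n),\tag{5.2}$$
*and $\inf_tH_n(t)\ge c\,\delta_n$ for large $n$.*

*Proof* Put $\varepsilon_n=\kappa_n+n^{-1/4}$, $G_n=D_n^*+n^{-1/4}B_n$ and $M_n=(\gamma\sqrt n-\tau_n)V_n+W_n$. By (2.4) and Lemma 3.1,
$$T_n(t)=-M_nt+G_n(t)+o_p(\varepsilon_n).\tag{5.3}$$
By (2.7) and Section 4.2, $G_n/\varepsilon_n$ is bounded in probability and asymptotically equicontinuous. Insert $\hat t$ and $\hat t+u^\pm\iota$ in (5.3) and use (4.4):
$$\mp q_n=-M_{n,ll}\,u^\pm+G_{nl}(\hat t\pm a\iota)-G_{nl}(\hat t)+o_p(\varepsilon_n).$$
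Add these two equations. Since $hM_{n,ll}\to\gamma V_{ll}$ in probability and $u^++u^-=\sqrt nA_n$, we get (5.1) with $N_n=\Delta^2_{a\iota}B_{nl}(\hat t)$.

By (2.2), the two increments $B_l(t\pm a\iota)-B_l(t)$ are uncorrelated, and each has variance $\frac12\gamma a\,\mathbf E|d_l|^3$, whatever $t$ is. So $\Delta^2_{a\iota}B_l(Z)$ has the law of $N$ and is independent of $Z$.

For (5.2), insert the two endpoints in (2.3) and subtract. Then use $u^+-u^-=2a_n(1+L_n)$ and the Lipschitz property of $D_n/\delta_n$.

Finally, write $\operatorname{sinc}y=(\sin y)/y$. By (2.5),
$$H_n(t)=n^{-2}\sum_{i<j}d_{ij,l}^2\,\frac1h\int\big\{1-\cos(w\,t^\top d_{ij})\operatorname{sinc}(awd_{ij,l})\big\}\,dm .$$
The integrand is at least $1-|\operatorname{sinc}(awd_{ij,l})|\ge c\,d_{ij,l}^2\min(w^2,1)$. The lower bound now follows from (2.6) and (X.2). $\square$

### 5.2 The two thresholds

For necessity we must show, with no regularity of $\psi$, that a rough density makes the drift visibly curved. We choose the sample sizes in the manner of Pólya peaks.

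**Lemma 5.2** *Let $\mu\in\{0,1/4\}$, and suppose that $n^\mu\delta_n\not\to0$. Then along some subsequence $\kappa_n\ge cn^{-\mu}$ and $\Lambda_n/\kappa_n\to\Lambda^*$ locally uniformly, where $\Lambda^*$ is continuous, odd and not identically zero.*

*Proof* Choose $w_0\in(0,1]$ with $aw_0\sup|d_{ij}|\le1$, and put $\omega_n=\int_{w\le w_0}w^2\,dm$. By dominated convergence, $\omega_n\to0$. For $j\ge1$,
$$m\{2^{j-1}w_0<w\le2^jw_0\}\le4w_0^{-2}\,\omega_{4^jn}.$$
Consequently
$$h\delta_n\le C\sum_{j\ge0}\omega_{4^jn},\qquad \omega_n\le h\kappa_n\le C\sum_{j\ge0}2^{-j/2}\omega_{4^jn}.\tag{5.4}$$

By the first inequality and the hypothesis, $\omega_k\ge ck^{-\mu-1/2}$ for infinitely many $k$. For each such $k$, take an $n\ge k$ at which $(\omega_{n'})_{n'\ge k}$ attains its maximum. Then $\omega_n\ge cn^{-\mu-1/2}$, and $\omega_{n'}\le\omega_n$ for all $n'\ge n$. Along these $n$, (5.4) gives
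$$cn^{-\mu}\le\kappa_n\le C\omega_n/h .$$
By (2.7), $|\Lambda_n(t)|\le C\kappa_n(1+|t|)^3$ and the functions $\Lambda_n/\kappa_n$ are locally equicontinuous. A further subsequence therefore converges to a continuous odd function $\Lambda^*$.

To see that $\Lambda^*\not\equiv0$, note from (2.5) that
$$\Lambda_n(t)=2n^{-2}\sum_{i<j}d_{ij,l}\,\frac1h\int\frac{\sin(w\,t^\top d_{ij})}{w}\{1-\cos(awd_{ij,l})\}\,dm .$$
For $U\sim\mathcal N_p(0,I)$ we have $\mathbf E\,U_l\sin(wU^\top y)=wy_le^{-w^2|y|^2/2}$. Hence
$$\mathbf E\,U_l\Lambda_n(U)=2n^{-2}\sum_{i<j}d_{ij,l}^2\,\frac1h\int e^{-w^2|d_{ij}|^2/2}\{1-\cos(awd_{ij,l})\}\,dm .$$
The integrand is nonnegative, so different frequencies cannot cancel. Keeping only $w\le w_0$ gives the lower bound $c\,\omega_n/h\ge c'\kappa_n$. By dominated convergence, $\mathbf E\,U_l\Lambda^*(U)>0$. $\square$

*Proof of Theorem 2.2* Theorem 2.1 and Lemma 3.2(ii) show that (i) implies (ii). Clearly (ii) implies (iii).

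Suppose (i) fails. Apply Lemma 5.2 with $\mu=0$, and take $t$ with $\Lambda^*(t)\ne0$. By (5.3), along the subsequence,
$$\Delta^2_{a\iota}T_{nl}(t)=\kappa_n\{\Lambda^*(t)+o_p(1)\},\qquad\kappa_n\ge c.$$
Second differences annihilate linear functions, so (iii) fails.

Next we show that (i) implies (iv). By (5.2) and Lemma 3.2(ii), $\gamma V_{ll}\sqrt nL_n\Rightarrow-W$, so it suffices to check that $\sigma^2>0$. If $\sigma^2=0$, then $f$ takes only the values $0$ and $\gamma$ almost everywhere. In that case $\psi(s)=\frac\gamma2\|f(\cdot+s)-f\|_1$ is subadditive, and (F.2) gives $\psi(1)\le k\psi(1/k)\to0$. This is impossible, because a density cannot be periodic.

Finally, suppose again that (i) fails, and use (5.2) with $H_n\ge c\delta_n$. If $\delta_n$ is bounded, then $W_{n,ll}\Rightarrow W$. Along a subsequence with $\delta_n\ge c$ we get $\liminf P(L_n>0)\ge P(W<c')>1/2$ for some $c'>0$.

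If $\delta_n$ is unbounded, take a subsequence with $\delta_n=\bar\delta_n\to\infty$. There $W_n=o_p(\delta_n)$ by Lemma 3.2(i), so $P(L_n>0)\to1$. In both cases (iv) fails. $\square$

*Proof of Theorem 2.3* Under (i), $\kappa_n=o(n^{-1/4})$, and (5.1) gives (ii). Clearly (ii) implies (iii).

Suppose (i) fails. Apply Lemma 5.2 with $\mu=1/4$, and thin the subsequence so that $n^{-1/4}/\kappa_n\to c_1\in[0,\infty)$. By (5.1),
$$(\hat t,\ \gamma V_{ll}\,nA_n/\kappa_n)\Rightarrow(Z,\ \Lambda^*(Z)+c_1N).$$
Choose a ball $O$ on whose closure $\Lambda^*>0$. Then $\Lambda^*<0$ on the closure of $-O$, and along the subsequence
$$\lim P(A_n>0,\ \hat t\in O)>\tfrac12P(Z\in O)>\lim P(A_n>0,\ \hat t\in-O).$$
Since $P(Z\in O)=P(Z\in-O)$, statement (iii) cannot hold for both balls. $\square$

### 5.3 Densities of power type

*Proof of Theorem 2.4* Under (F.4), $\delta_n\sim c_0n^{(1-\theta)/2}$ and $\Psi(hs)/\Psi(h)\to s|s|^\theta$ locally uniformly. Hence $D_n/\delta_n\to D$ locally uniformly.

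The limits of $A_n$ follow from (5.1), since $\kappa_n\le C\delta_n$. Those of $L_n$ follow from (5.2). Indeed, Lemma 3.2 gives $W_n=o_p(\delta_n)$ for $\theta<1$. For $\theta=1$ it gives $f\in L_1\cap L_4\subset L_3$ and $W_n=W_n^0+o_p(1)$. $\square$

*Proof of Corollary 2.1* We have $\Delta_u^2D(t)=\frac12\mathbf E[d\,\chi(t^\top d,u^\top d)]$, where
$$\chi(y,v)=(1+\theta)\int_0^{|v|}\big(|y+s|^\theta-|y-s|^\theta\big)\,ds .$$
The function $\chi$ is odd in $y$, and has the sign of $y$ when $v\ne0$. Therefore $t^\top\Delta_u^2D(t)>0$ whenever $P(t^\top d\ne0,\ u^\top d\ne0)>0$. This holds if $t^\top Vu\ne0$, and so it holds almost surely at $t=Z$.

By Theorem 2.1, $(\hat t,Q_n/\delta_n)\Rightarrow(Z,\Delta_u^2D(Z))$, which proves (ii). For $p=1$ the same inequality says that $t\Lambda(t)>0$ for $t\ne0$.

In the other case of (i), $\eta=\sum_{k\ne l}t_kd_k$ is symmetric and independent of $d_l$. Thus
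$$t_l\Lambda(t)=\tfrac14\mathbf E\big[t_ld_l\{\chi(\eta+t_ld_l,ad_l)-\chi(\eta-t_ld_l,ad_l)\}\big].$$
For $\theta\ge1$, convexity of $|\cdot|^\theta$ makes $\chi$ nondecreasing in $y$, so the integrand is nonnegative. It is positive when $|\eta|<|t_ld_l|$. For $t_l\ne0$ this event has positive probability, because $\eta$ is a difference of two independent copies of one variable and so has $0$ in its support.

In both cases $Z_l\Lambda(Z)>0$ almost surely, and Theorem 2.4 gives $P(A_n\hat t_l>0)\to1$. On that event $\beta_l$ lies on the side of the shorter arm, which therefore covers whenever the whole interval does. $\square$

*Proof of Corollary 2.2* We have $H(t)=\mathbf E\,J_d(t^\top d)$, where
$$J_d(y)=\frac{1+\theta}{4a}\,d_l^2\int_{-a}^a|y+sd_l|^\theta\,ds .$$
For $d_l\ne0$, $J_d$ is even and strictly increasing in $|y|$.

Fix $d$. Given $Z_l=y$, the variable $Z^\top d$ is normal with mean $y\,(V^{-1}d)_l/(V^{-1})_{ll}$ and a variance not depending on $y$. So $\mathbf E\{J_d(Z^\top d)\mid Z_l=y\}$ is even and nondecreasing in $|y|$. It is strictly increasing if $d_l(V^{-1}d)_l\ne0$, and such $d$ have positive probability because $\mathbf E\,d_l(V^{-1}d)_l=2$. When $\theta=1$, symmetry also gives $\mathbf E(W\mid|Z_l|)=0$. This proves (i).

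For uniform errors $\sigma^2=0$, so $W=0$. In both cases of (ii), therefore, $\gamma Vn^{\theta/2}L_n\Rightarrow c_0H(Z)$ jointly with $\hat t\Rightarrow Z$. For $p=1$, $H(t)>H(a)$ exactly when $|t|>a$. Take for $\ell_n$ the length at which $\gamma Vn^{\theta/2}L_n=c_0H(a)$. $\square$

### 5.4 The remainder in the representation of $\hat\beta$

Omelka (2007) observed numerically that the remainder in his second-order representation (5.4) decreases slowly. Under (F.3), insert $\hat t$ in (2.3) and use (4.4) and Lemma 3.2(iii). This gives
$$n^{3/4}\Big[\hat t-(\gamma\sqrt n\,V_n)^{-1}\{\tilde S_n(0)-W_n^0\hat t\}\Big]\Rightarrow(\gamma V)^{-1}B(Z).$$
The bracket is the remainder in the first equality of his formula, and the limit is almost surely nonzero. After multiplication by $\sqrt n$, the remainder thus has exact order $n^{-1/4}$, even for normal errors.

### 5.5 Numerical example

Table 2 of Omelka (2007) reports simulated lengths of $[b^-,b^+]$ for exponential errors. The first row below is taken from that table, where the limit is given as $2.277$. The second row is computed from the first.

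| $n$ | 27 | 54 | 108 | 216 |
|---|---|---|---|---|
| $\sqrt n\cdot$ mean length | 3.089 | 2.813 | 2.646 | 2.534 |
| $\sqrt n\,(\sqrt n\cdot\text{mean length}-2.277)$ | 4.22 | 3.94 | 3.83 | 3.78 |

A centred normal limit would suggest that the second row tends to zero. But the exponential density violates (F.2): it has $\theta=1$, $c_0=1/4$ and $\gamma=1/2$. For $p=1$ and $V=1$, Theorem 2.4 shows that the limit law of $n(b^+-b^-)-2a_n\sqrt n$ has mean
$$\frac{\mathbf E|d|^3}{6}\big\{(1+z^2)(1-\alpha)+2z\,\Phi'(z)\big\}.$$
For $\alpha=0.05$ this equals $3.35$ with an equispaced regressor and $3.22$ with two equal samples. The table used a different design, with two regressors, so the comparison is only indicative. The drift does account for the sign, the rate and roughly the size of the discrepancy.

## References

Antille, A. (1972). Linéarité asymptotique d'une statistique de rang. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 24, 309–324.

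Antille, A. (1975). Linearity of Wilcoxon signed-rank processes for the general linear hypothesis. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 147–164.

Antille, A. (1976). Asymptotic linearity of Wilcoxon signed-rank statistics. *Annals of Statistics*, 4, 175–186.

Buehler, R.J. (1959). Some validity criteria for statistical inferences. *Annals of Mathematical Statistics*, 30, 845–863.

de la Peña, V.H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Annals of Probability*, 20, 1877–1892.

Fan, J., Hu, T., Wu, Q., Zhou, D.-X. (2014). Consistency analysis of an empirical minimum error entropy algorithm. arXiv:1412.5272.

Giné, E., Latała, R., Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* (pp. 13–38). Boston: Birkhäuser.

Giné, E., Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. *Bernoulli*, 14, 47–61.

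Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis*, 14, 1–16.

Hušková, M. (1980). On bounded length sequential confidence interval for parameter in regression model based on ranks. In *Colloquia Mathematica Societatis János Bolyai* (pp. 435–463). Amsterdam: North-Holland.

Ibragimov, I.A., Has'minskii, R.Z. (1981). *Statistical estimation: asymptotic theory*. New York: Springer.

Jaeckel, L.A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *Annals of Mathematical Statistics*, 43, 1449–1458.

Jammalamadaka, S.R., Janson, S. (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *Annals of Probability*, 14, 1347–1358.

Jurečková, J. (1971). Nonparametric estimate of regression coefficients. *Annals of Mathematical Statistics*, 42, 1328–1338.

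Jurečková, J. (1973). Central limit theorem for Wilcoxon rank statistics process. *Annals of Statistics*, 1, 1046–1060.

Kersting, G. (1987). Second-order linearity of the general signed-rank statistics. *Journal of Multivariate Analysis*, 21, 274–295.

Lehmann, E.L. (1963). Nonparametric confidence intervals for a shift parameter. *Annals of Mathematical Statistics*, 34, 1507–1512.

Omelka, M. (2007). Second-order linearity of Wilcoxon statistics. *Annals of the Institute of Statistical Mathematics*, 59, 385–402.

Omelka, M. (2008). Comparison of two types of confidence intervals based on Wilcoxon-type R-estimators. *Statistics and Probability Letters*, 78, 3366–3372.

Paul, M., Kuchibhotla, A.K. (2024). Inference for median and a generalization of HulC. arXiv:2403.06357.

Puri, M.L., Wu, T.-J. (1985). Gaussian approximation of signed rank statistics process. *Journal of Statistical Planning and Inference*, 11, 277–312.

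Tu, J., Wu, S., Zhang, Y., Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.
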